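# A Sharp Power Law for the Residual Ratios of Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual ratio thresholding (RRT) stops orthogonal matching pursuit (OMP) at the last iteration that produces an unusually large drop in the residual. For orthogonal designs the drops can only decrease. We ask how fast they can grow when the design is merely well conditioned, and we find the exact exponent. If the selected columns have smallest singular value $s$, then the $k$-th iteration accounts for at most a fraction $13k^{-s}$ of the energy explained so far. This rate is attained for every $s\in(0,1)$, even under the restricted isometry property. Gaussian noise alone also attains it, on designs of arbitrarily small coherence. Consequently, for $n\times p$ designs with sparse singular values at least $s$, the optimal RRT thresholds satisfy $1-\Gamma(k)^2\asymp k^{1-s}\log(p)/n$, once $p$ and $n/\log p$ are polynomially large in the number of iterations.

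## 1. Introduction

This article concerns the linear model $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w$. The matrix $\mathbf X\in\mathbb R^{n\times p}$ has unit norm columns, the noise is $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$, and $\boldsymbol\beta$ has support $\mathcal S$ of size $k_0$. OMP produces nested estimates of $\mathcal S$ with residuals $\mathbf r^k$. To choose among them without knowing $k_0$ or $\sigma^2$, Kallummil and Kalyani (2018) proposed RRT. It runs $k_{max}$ iterations and returns the last one at which $RR(k)=\|\mathbf r^k\|_2/\|\mathbf r^{k-1}\|_2$ falls below a threshold. Because it takes the *last* crossing, RRT depends on each individual iteration long after the signal has been fitted. This raises a question. On a well conditioned design, how large can one late iteration be?

It is classical that a variable can become more useful after another has entered the model (Hamilton, 1987). Analyses of greedy selection usually prevent this effect from accumulating, either through independent Gaussian columns (Fletcher and Rangan, 2012) or through an $l_1$ bound on the regression of each column on the others (Ing and Lai, 2011). The spurious correlations then have squares of order $\sigma^2\log p$. Without such assumptions one can use bounds valid for every selection rule (Berk et al., 2013). For a restricted isometry constant (RIC) $\delta_k$ bounded away from one, Bachoc et al. (2018) obtain the order $\sigma^2(\log p+\delta_k^2k\log(ep/k))$, which is essentially linear in $k$ for fixed $\delta_k$. The usual progress estimate for OMP (Das and Kempe, 2011; Zhang, 2011) can be iterated to do better, but it gives the wrong exponent (Remark 1). To our knowledge the true growth rate has not been studied. It is the analogue for OMP of the growth factor in Gaussian elimination (Wilkinson, 1961).

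### 1.1 Contributions of this paper

We prove that the drops of OMP grow by at most a factor of order $k^{1-s}$ over $k$ iterations, and that this exponent is exact. In Gaussian noise this gives $1-RR(k)^2=O(k^{1-s}\log(p)/n)$ once the support has been recovered. We then construct a fixed design on which Gaussian noise attains this order with high probability. Together these results determine the optimal order of the RRT thresholds as a function of conditioning.

Section 2 reviews OMP. Section 3 gives the deterministic results, and Section 4 treats Gaussian noise and RRT. Section 5 concludes, and the proofs are in Section 6.

### 1.2 Notations used

$\mathbf X_{\mathcal J}$ is the submatrix with columns in $\mathcal J$, and $\mathbf P_{\mathcal J}$ projects onto its span. The coherence is $\mu_{\mathbf X}=\max_{i\ne j}|\mathbf X_i^T\mathbf X_j|$. The RIC $\delta_k$ is the largest operator norm of $\mathbf X_{\mathcal J}^T\mathbf X_{\mathcal J}-\mathbf I$ over $|\mathcal J|\le k$. We write $\beta_{min}=\min_{j\in\mathcal S}|\beta_j|$, and $\mathbf 1$ for the vector of ones.

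## 2. Orthogonal matching pursuit (OMP)

Starting from $\mathcal S^0=\emptyset$ and $\mathbf r^0=\mathbf y$, OMP computes
$$t_k\in\arg\max_j|\mathbf X_j^T\mathbf r^{k-1}|,\qquad \mathcal S^k=\mathcal S^{k-1}\cup\{t_k\},\qquad \mathbf r^k=(\mathbf I-\mathbf P_{\mathcal S^k})\mathbf y .$$
Ties may be broken arbitrarily. The *drop* at iteration $k$ is
$$\Delta_k=\|\mathbf r^{k-1}\|_2^2-\|\mathbf r^k\|_2^2=(1-RR(k)^2)\,\|\mathbf r^{k-1}\|_2^2 .$$
Since $\mathbf X_{t_k}^T\mathbf r^k=0$, we have
$$\|\mathbf X^T\mathbf r^{k-1}\|_\infty=|\mathbf X_{t_k}^T(\mathbf r^{k-1}-\mathbf r^k)|\le\sqrt{\Delta_k}.\tag{1}$$

Following Kallummil and Kalyani (2018), let $k_{min}$ be the first $k\le k_{max}$ with $\mathcal S\subseteq\mathcal S^k$, or $\infty$ if there is none. We use the following guarantee of Wen et al. (2017).

**Lemma 1.** *If $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and $\|\mathbf w\|_2<\epsilon_{omp}=\frac12(1-\sqrt{k_0+1}\,\delta_{k_0+1})\beta_{min}$, then $k_{min}=k_0$.*

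**Definition 1:-** For $s\in(0,1)$, the class $\mathcal X(s)$ consists of the $n\times p$ matrices with unit norm columns such that $\|\mathbf X\mathbf b\|_2\ge s\|\mathbf b\|_2$ for all $k_{max}$-sparse $\mathbf b$.

In particular, $\delta_{k_{max}}\le1-s^2$ implies $\mathbf X\in\mathcal X(s)$.

## 3. Behaviour of the drops for arbitrary observations

The first result makes no assumption on $\mathbf y$.

**Theorem 1.** *Suppose the smallest singular value of $\mathbf X_{\mathcal S^k}$ is at least $s>0$. Then for $0\le j<k$,*
$$\Delta_k\le 13\,(k-j)^{-s}\left(\|\mathbf r^j\|_2^2-\|\mathbf r^k\|_2^2\right)\le 13\,s^{-2}(k-j)^{1-s}\Delta_{j+1}.\tag{2}$$

When $\mathbf r^k\neq\mathbf 0$, the first inequality is a constraint on the residual ratios alone:
$$RR(k)^{-2}-1\le13\,(k-j)^{-s}\Big(\prod_{i=j+1}^kRR(i)^{-2}-1\Big).$$

The exponent cannot be improved, even if the largest singular value is also controlled.

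**Theorem 2.** *For every $s\in(0,1)$ there is $c>0$ with the following property. For every $k$ there are a $k\times k$ matrix with unit norm columns and $\delta_k\le1-s^2$, and a vector $\mathbf y\ne\mathbf 0$, such that*
$$\Delta_k\ge c\,k^{-s}\|\mathbf y\|_2^2\qquad\text{and}\qquad\Delta_k\ge c\,k^{1-s}\Delta_1 .\tag{3}$$

Thus the worst case of $\Delta_k/\Delta_1$ under the condition $\delta_k\le\delta$ has exact order $k^{1-\sqrt{1-\delta}}$.

*Remark 1.* The usual progress estimate is inequality (8) below. Iterating it proves (2), up to the constant, with exponent $s^2$ in place of $s$. That argument applies the singular value bound to one residual at a time. The exact exponent comes from applying it once, to a weighted combination of all the residuals.

*Remark 2.* The proof of Theorem 1 uses the selection rule only through $\|\mathbf X^T\mathbf r^{k-1}\|_\infty\le\sqrt{\Delta_k}$. Forward stepwise regression also satisfies this, so Theorems 1 and 3 hold for it too.

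## 4. Analytical results for RRT

### 4.1 Behaviour of $RR(k)$ for $k>k_{min}$

For $\alpha\in(0,1)$, put $E(m)=m\log(2p)+\log(k_{max}/\alpha)$.

**Theorem 3.** *Let $\mathbf X\in\mathcal X(s)$, $k_0\le k_{max}$ and $n\ge12E(k_{max})$. For every $\sigma^2>0$, with probability at least $1-\alpha-e^{-n/64}$,*
$$1-RR(k)^2\le\frac{156\,E(k-k_0)}{n\,(k-k_{min})^{s}}\qquad\text{for all }k_{min}<k\le k_{max}.\tag{4}$$

When $k_{min}=k_0$ and $\alpha\geq 1/p$, this bound has order at most $k^{1-s}\log(p)/n$. For example, $\delta_{k_{max}}\le0.19$ gives $k^{0.1}\log(p)/n$. The order $\log(p)/n$ of orthogonal designs persists whenever $\delta_{k_{max}}=O(1/\log k_{max})$. For $p\ge k_{max}^2$, the bound of Bachoc et al. (2018) needs $\delta_{k_{max}}=O(k_{max}^{-1/2})$ for the same conclusion.

The observation in Theorem 2 is carefully aligned with the design, so one might expect random noise to behave much better. The next theorem shows that it need not.

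**Theorem 4.** *For $s,\mu\in(0,1)$ there are $c,C>0$ with the following property. Suppose*
$$C\le k\le k_{max},\qquad p\ge k_{max}^C,\qquad n\ge k_{max}^C\log p.\tag{5}$$
*Then there is a fixed $\mathbf X\in\mathcal X(s)$ with $\mu_{\mathbf X}\le\mu$ such that, for $\mathbf y=\mathbf w$,*
$$\mathbb P\left(1-RR(k)^2\ge c\,\frac{k^{1-s}\log p}{n}\right)\ge1-p^{-c}.\tag{6}$$

The obstacle in the proof is the symmetry of the noise. Selected columns tend to have random signs, so their effects on later columns cancel. We arrange groups of columns in a chain in which each selection forces the next to come from the following group, with the same sign. The accumulated effect of these selections is the input that the matrix of Theorem 2 needs.

### 4.2 Optimal thresholds

For a deterministic sequence $\Gamma(k)\in[0,1]$, RRT returns $\mathcal S^k$ for the largest $k\le k_{max}$ with $RR(k)\le\Gamma(k)$. Define $\Gamma_s(k)\geq 0$ by
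$$\Gamma_s(k)^2=1-\frac{156}{n}\left(k^{1-s}\log(2p)+\log\frac{k_{max}}\alpha\right).\tag{7}$$

**Theorem 5.** *Fix $s\in(0,1)$ and $k_0\ge1$.*

*a). Assume the hypotheses of Theorem 3, that $\delta_{k_0+1}<1/\sqrt{k_0+1}$, and that (7) is positive for $k\le k_{max}$. Put $\epsilon_s=s\beta_{min}\Gamma_s(k_0)/(1+\Gamma_s(k_0))$. Then RRT with thresholds $\Gamma_s$ fails to return $\mathcal S$ with probability at most*
$$\alpha+e^{-n/64}+\mathbb P\big(\|\mathbf w\|_2\ge\min(\epsilon_{omp},\epsilon_s)\big).$$

*b). There are $c,C>0$, depending only on $s$ and $k_0$, with the following property. Suppose $1-\Gamma(k)^2\le ck^{1-s}\log(p)/n$ for one $k$ satisfying (5). Then for some $\mathbf X\in\mathcal X(s)$ with $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and some $k_0$-sparse $\boldsymbol\beta$, RRT fails with probability at least $1-p^{-c}-o(1)$ as $\sigma^2\to0$.*

*Remark 3.* The thresholds of Kallummil and Kalyani (2018) satisfy $1-\Gamma(k)^2\le2\log(2pk_{max}/\alpha)/(n-k+1)$, by the standard spherical cap bound. Their Theorem 2 asserts that these thresholds are valid for every design. Part b), with $k$ a large constant and $p\ge n$, shows that some condition on the design is needed, and that $s$ close to one is not enough. The discrepancy arises because their proof treats $\mathbf w$ as Gaussian after conditioning on the selected support.

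## 5. Conclusions

The smallest sparse singular value $s$ enters the worst case behaviour of OMP as an exponent. Drops can grow like $k^{1-s}$ and no faster, for both arbitrary observations and Gaussian noise, and RRT thresholds must allow for this growth. We have not optimised the constants, and (7) is meant to identify the correct order. The design in Theorem 4 is incoherent and has no small sparse singular values, but its largest $k$-sparse singular value is large. Whether Gaussian noise can produce the same growth under a two-sided bound $\delta_k\le\delta$ remains open.

## 6. Supplementary Materials: Proofs of Theorems 1–5

### Appendix A: Proof of Theorem 1

**Statement of Theorem 1:-** Inequality (2) holds when the smallest singular value of $\mathbf X_{\mathcal S^k}$ is at least $s$.

*Proof.* Put $\ell=k-j$ and $\mathcal J=\mathcal S^k$, and count iterations backwards. For $1\le m\le\ell$ define
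$$\mathbf u_m=\mathbf r^{k-m}-\mathbf r^{k-m+1},\quad d_m=\|\mathbf u_m\|_2,\quad\mathbf v_m=\mathbf r^{k-m}-\mathbf r^k,\quad T_m=\|\mathbf v_m\|_2^2 ,$$
and let $T_0=0$. The $\mathbf u_m$ are orthogonal and lie in the span of $\mathbf X_{\mathcal J}$. Hence $d_m^2=\Delta_{k-m+1}$ and $T_m=\sum_{i\le m}d_i^2$.

The vector $\mathbf X_{\mathcal J}^T\mathbf v_m=\mathbf X_{\mathcal J}^T\mathbf r^{k-m}$ is supported on the $m$ most recently selected columns. By (1), its entries have magnitude at most $d_m$. Every $\mathbf v$ in the span of $\mathbf X_{\mathcal J}$ satisfies $s\|\mathbf v\|_2\le\|\mathbf X_{\mathcal J}^T\mathbf v\|_2$. Therefore
$$s^2T_m\le m\,d_m^2.\tag{8}$$
Taking $m=\ell$ gives the second inequality in (2). For the first, we may assume $T_1=\Delta_k>0$. Then (8) shows that every $d_m>0$.

Let $L=\log(\ell+1)$, $\tau=\log(T_\ell/T_1)$ and $\omega_m=m^{-1/2}-(m+1)^{-1/2}$. Define
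$$\mathbf v=\sum_{m=1}^\ell\frac{\omega_m}{d_m}\mathbf v_m,\qquad\mathbf z=\sum_{m=1}^\ell\frac{2\mathbf u_m}{\sqrt{T_m}+\sqrt{T_{m-1}}}.$$
The inner product of $\mathbf v$ with the $i$-th most recent column has magnitude at most $\sum_{m\ge i}\omega_m=i^{-1/2}-(\ell+1)^{-1/2}$ for $i\le \ell$, and is zero for $i>\ell$. Thus
$$s^2\|\mathbf v\|_2^2\le\sum_{i=1}^\ell\Big(\frac1i-\frac1{\ell+1}\Big)=\sum_{i=2}^{\ell+1}\frac1i\le L.\tag{9}$$
Telescoping gives $\mathbf z^T\mathbf v_m=2\sqrt{T_m}$, so $\mathbf z^T\mathbf v=\sum_m2\omega_m\sqrt{T_m}/d_m$. Using $\tanh x\le x$ and $1-1/x\le\log x$,
$$\|\mathbf z\|_2^2=4+4\sum_{m=2}^\ell\tanh\Big(\frac14\log\frac{T_m}{T_{m-1}}\Big)\le4+\tau,\qquad\sum_{m=1}^\ell\frac{d_m^2}{T_m}\le1+\tau.\tag{10}$$

Since $2\omega_m=\int_m^{m+1}x^{-3/2}dx$, Jensen's inequality gives $(2\omega_m)^{2/3}\ge\int_m^{m+1}x^{-1}dx$. Summing and applying Hölder's inequality,
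$$L\le\sum_m\Big(\frac{2\omega_m\sqrt{T_m}}{d_m}\Big)^{2/3}\Big(\frac{d_m^2}{T_m}\Big)^{1/3}\le(\mathbf z^T\mathbf v)^{2/3}(1+\tau)^{1/3}.$$
Now Cauchy–Schwarz, (9) and (10) give $sL\le\sqrt{(4+\tau)(1+\tau)}\le\tau+5/2$. Hence $T_1\le e^{5/2}(\ell+1)^{-s}T_\ell$, and $e^{5/2}<13$. ∎

### Appendix B: An amplifier (used in the proofs of Theorems 2 and 4)

From now on, the constants in $O(\cdot)$ depend only on $s$, and $\eta>0$ is sufficiently small in terms of $s$.

For a positive definite matrix $\mathbf G$, a vector $\boldsymbol\xi$ and a selected set $\mathcal J$, define the *coefficients* and the *correlations* by
$$\boldsymbol\gamma=\mathbf G_{\mathcal J\mathcal J}^{-1}\boldsymbol\xi_{\mathcal J},\qquad\mathbf c(\mathcal J)=\boldsymbol\xi-\mathbf G_{\cdot\mathcal J}\boldsymbol\gamma .$$
A *near-greedy run* on $(\mathbf G,\boldsymbol\xi)$ starts from $\mathcal J=\emptyset$ and repeatedly adds an index $t$ with $|c_t(\mathcal J)|\ge\|\mathbf c(\mathcal J)\|_\infty-\eta^3$. OMP is such a run on $(\mathbf X^T\mathbf X,\mathbf X^T\mathbf y)$, with $\mathbf c(\mathcal S^k)=\mathbf X^T\mathbf r^k$. Selected indices have correlation zero. After $\mathcal J$ is selected, the later correlations are those of the pair formed by the Schur complement of $\mathbf G_{\mathcal J\mathcal J}$ and the remaining entries of $\mathbf c(\mathcal J)$.

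Set
$$\theta=\frac{1-s}2,\qquad\kappa=\theta-\theta^2=\frac{1-s^2}4,\qquad\zeta=\frac{\min(\theta,s)}2,\qquad m_0=\lceil1/\eta\rceil .$$
Let $N\ge m_0$. For $m_0\le i\le N$ define
$$b_i=\lfloor(N/i)^\zeta\rfloor,\qquad\phi_i=1+\frac{\eta^2}{b_i},\qquad\psi_i=\frac{\kappa\,(b_i^{1/\zeta}-1)}{N\phi_i}.$$
Let $\mathbf H$ be the symmetric matrix on these indices with $H_{ii}=1$ and $H_{ij}=-\psi_i\phi_j$ for $i>j$. Its off-diagonal entries approximate $-\kappa/\max(i,j)$. The rounding and the weights $\phi_i$ make the selection order stable under perturbation.

**Lemma 2.** *Let $0\le A\le\kappa/(4N)$ and $\mathbf H_A=\mathbf H-A\boldsymbol\phi\boldsymbol\phi^T$.*

*a). $\|\mathbf I-\mathbf H_A\|_{op}\le1-s^2$, and $|H_{ij}|\le\eta$ for $i\ne j$.*

*b). Let $B\ge1$ and $\|\mathbf e\|_\infty\le\eta^3$. Throughout any near-greedy run on $(\mathbf H_A,B\boldsymbol\phi+\mathbf e)$, all unselected indices have correlation at least $B-\eta^3$. The last index has correlation at least $a_s(N/m_0)^\theta$ when it is selected, where $a_s>0$ depends only on $s$.*

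*Proof.* a). For $i>j$ we have $\phi_j\le\phi_i\le2$, so $0\le\psi_i\phi_j\le\kappa/i-\kappa/N\le\eta$. Hence all entries of $\mathbf I-\mathbf H_A$ lie between $0$ and $\kappa/\max(i,j)$. The matrix $(1/\max(i,j))_{i,j\ge1}$ has operator norm $4$ (Hardy et al., 1952, Theorem 341), and $4\kappa=1-s^2$.

b). Both $\mathbf H$ and $\boldsymbol\phi$ are invariant under exchanges of indices with equal $b_i$. We show by induction that, up to such exchanges, the order of selection is $N,N-1,\dots,m_0$.

Suppose $N,\dots,m+1$ have been selected in this order. On the remaining indices, the Schur complement has the form $\mathbf H-A_m\boldsymbol\phi\boldsymbol\phi^T$ and the correlations have the form $B_m\boldsymbol\phi+\mathbf e$. Indeed, $A_N=A$ and $B_N=B$, and eliminating index $i$ gives
$$A_{i-1}=A_i+\frac{(\psi_i+A_i\phi_i)^2}{1-A_i\phi_i^2},\qquad B_{i-1}=B_i+\frac{(\psi_i+A_i\phi_i)(B_i\phi_i+e_i)}{1-A_i\phi_i^2}.$$
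The denominators lie in $(0,1]$, because $\mathbf H_A$ is positive definite and $A_i\ge0$. With $u_i=\psi_i+A_i\ge0$, it follows that for $m<i\le N$,
$$A_{i-1}\ge A_i+u_i^2,\qquad B_{i-1}-\eta^3\ge(1+u_i)(B_i-\eta^3).\tag{11}$$

We next bound $u_i$ from below. Put $x_i=(i/N)^\zeta$. Bernoulli's inequality gives $b_i^{1/\zeta}\ge(N/i)(1-x_i/\zeta)$. Also $1/N\le x_i/i$ and $1/\phi_i\ge1-1/b_i\ge1-2x_i$. Hence $0\le\kappa/i-\psi_i=O(x_i/i)$.

Let $F_i=\theta^2/i-A_i$. Since $\kappa+\theta^2=\theta$,
$$u_i=\theta/i-F_i-(\kappa/i-\psi_i).$$
Applying $(a-b)^2\ge a^2-2ab$ with $a=\theta/i$ in (11) gives
$$F_{i-1}\le(1+2\theta/i)F_i+O(i^{-3}+x_ii^{-2}),\qquad F_N\le\theta^2/N.$$
We iterate this, using $\prod_{h=i+1}^l(1+2\theta/h)\le(l/i)^{2\theta}$ and $2\theta+\zeta<1$. For $i\ge m$ we obtain
$$F_i\le\frac{\theta^2}N\Big(\frac Ni\Big)^{2\theta}+O\Big(\sum_{l=i+1}^N\Big(\frac li\Big)^{2\theta}(l^{-3}+x_ll^{-2})\Big)=O(i^{-2}+x_i/i).$$
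Since $u_i\geq0$, this yields $\log(1+u_i)\ge\theta/i-O(i^{-2}+x_i/i)$. The error terms have sum $O(1)$ over $i\le N$. So (11) gives
$$B_m-\eta^3\ge a_s(N/m)^\theta,\tag{12}$$
with $a_s>0$ independent of $\eta$, $m$ and $N$.

All remaining correlations are at least $B_m-\eta^3\ge B-\eta^3>0$. Since $2\zeta\le\theta$, (12) gives $B_m\ge a_sb_m^2$. Thus the correlation of index $m$ exceeds that of any remaining $j$ with $b_j>b_m$ by at least
$$\frac{B_m\eta^2}{b_m(b_m+1)}-2\eta^3\ge\frac{a_s\eta^2}2-2\eta^3>\eta^3 .$$
The next selected index therefore has $b_j=b_m$, and we relabel it as $m$. This only permutes the remaining entries of $\mathbf e$, so the induction is complete. The last claim is (12) with $m=m_0$. ∎

### Appendix C: Proof of Theorem 2

**Statement of Theorem 2:-** The bounds (3) hold for some $k\times k$ matrix with $\delta_k\le1-s^2$ and some $\mathbf y\neq\mathbf 0$.

*Proof.* Fix $\eta$ in terms of $s$. Take $N=k+m_0-1$, $\mathbf X=\mathbf H^{1/2}$ and $\mathbf y=\mathbf H^{-1/2}\boldsymbol\phi$. Lemma 2a) gives $\delta_k\le1-s^2$ and $\|\mathbf y\|_2^2\le4k/s^2$. Since $\mathbf X^T\mathbf y=\boldsymbol\phi$, we have $\Delta_1\le4$. Lemma 2b) with $A=0$, $B=1$ and $\mathbf e=\mathbf 0$, together with (1), gives $\Delta_k\ge a_s^2(k/m_0)^{1-s}$. ∎

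### Appendix D: Proof of Theorem 3

**Statement of Theorem 3:-** For $\mathbf X\in\mathcal X(s)$ and $n\ge12E(k_{max})$, the bound (4) holds with probability at least $1-\alpha-e^{-n/64}$.

*Proof.* Lemma 1 of Laurent and Massart (2000) implies
$$\mathbb P(\chi_m^2>2m+3x)\le e^{-x},\qquad\mathbb P(\chi^2_m<m-2\sqrt{mx})\le e^{-x}.\tag{13}$$
For a fixed $\mathcal J\supset\mathcal S$ of size $k_0+m\le k_{max}$, we have $\|(\mathbf P_{\mathcal J}-\mathbf P_{\mathcal S})\mathbf w\|_2^2\sim\sigma^2\chi_m^2$. There are at most $p^m$ such sets. Take $x=m\log p+\log(k_{max}/\alpha)$ and a union bound over $\mathcal J$ and $m$. With probability at least $1-\alpha$, all these sets satisfy
$$\|(\mathbf P_{\mathcal J}-\mathbf P_{\mathcal S})\mathbf w\|_2^2\le3\sigma^2E(m)\le n\sigma^2/4 .$$
The hypotheses imply $k_0\le n/4$. So (13) also gives $\|(\mathbf I-\mathbf P_{\mathcal S})\mathbf w\|_2^2\ge n\sigma^2/2$ with probability at least $1-e^{-n/64}$.

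Assume both events, and let $k>k_{min}$. For $i\ge k_{min}$ we have $\mathbf r^i=(\mathbf I-\mathbf P_{\mathcal S^i})\mathbf w$. Hence
$$\|\mathbf r^{k-1}\|_2^2\ge n\sigma^2/4,\qquad\|\mathbf r^{k_{min}}\|_2^2-\|\mathbf r^k\|_2^2\le3\sigma^2E(k-k_0).$$
Theorem 1 with $j=k_{min}$ now gives (4). ∎

### Appendix E: A chain that aligns signs (used in the proof of Theorem 4)

Let $k$ be large in terms of $\eta$. Put $N=\lfloor\eta^3k/2\rfloor$ and $K=k-(N-m_0+1)$. Then $m_0\le N\le\eta^3K$.

With $\rho_1=1+2\eta$ and $\rho_i=1+4\eta$ for $i\ge2$, define a symmetric $K\times K$ matrix $\mathbf Q$ by
$$\mathbf Y^T\mathbf Q\mathbf Y=\frac{\eta^2}2\|\mathbf Y\|_2^2+\eta\sum_{i=1}^{K-1}\big(\rho_i^{-1/2}Y_i-\rho_i^{1/2}Y_{i+1}\big)^2 .$$
It is tridiagonal, with $Q_{i,i+1}=-\eta$. Up to $O(\eta^3)$, its diagonal entries are
$$q_1=\eta-\tfrac32\eta^2,\quad q_2=2\eta-\tfrac32\eta^2,\quad q_3=\dots=q_{K-1}=2\eta+\tfrac12\eta^2,\quad q_K=\eta+\tfrac92\eta^2 .$$

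Take disjoint groups of indices $\mathcal G_1,\dots,\mathcal G_K$, together with the amplifier indices $m_0,\dots,N$. Let $\nu=1-3\eta/2$. Define a symmetric matrix $\mathbf G$ with unit diagonal as follows.

- Between distinct indices in $\mathcal G_i$ and $\mathcal G_l$, where $i=l$ is allowed, the entry is $Q_{il}$.
- Between any group index and the amplifier index $j$, the entry is $-\nu\phi_j/K$.
- On the amplifier indices, $\mathbf G$ equals $\mathbf H$.

Finally, let $\tau_1=1+\eta^2$ and $\tau_i=1$ for $i\ge2$.

**Lemma 3.** *a). $\mathbf G\succeq s^2\mathbf I$, and its off-diagonal entries have magnitude at most $3\eta$.*

*b). Suppose that for every group $\mathcal G_i$ and every amplifier index $j$,*
$$\Big|\max_{a\in\mathcal G_i}\xi_a-\tau_i\Big|\le\eta^3,\qquad\Big|\min_{a\in\mathcal G_i}\xi_a+\tau_i\Big|\le\eta^3,\qquad|\xi_j|\le\eta^3.\tag{14}$$
*Then in any near-greedy run on $(\mathbf G,\boldsymbol\xi)$, the $k$-th selected index has correlation of magnitude at least $a_s(N/m_0)^\theta$.*

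*Proof.* a). The bound on the entries follows from the definition and Lemma 2a). Consider a vector with part $\mathbf x_i$ on $\mathcal G_i$ and part $\mathbf z$ on the amplifier. Let $Y_i=\mathbf 1^T\mathbf x_i$ and $U=\sum_iY_i$. The quadratic form of $\mathbf G$ equals
$$\sum_i(1-q_i)\|\mathbf x_i\|_2^2+\mathbf Y^T\mathbf Q\mathbf Y-\frac{2\nu}KU\boldsymbol\phi^T\mathbf z+\mathbf z^T\mathbf H\mathbf z .$$
We have $1-q_i\ge s^2$ and $\mathbf Y^T\mathbf Q\mathbf Y\ge\eta^2U^2/(2K)$. Minimising over $U$ shows that the form is at least $s^2\sum_i\|\mathbf x_i\|_2^2+\mathbf z^T\mathbf H_A\mathbf z$, where $A=2/(\eta^2K)\le2\eta/N\le\kappa/(4N)$. Now apply Lemma 2a).

b). **The first $K$ selections.** By (14), the first selected index lies in $\mathcal G_1$. The hypotheses are invariant under $\boldsymbol\xi\mapsto-\boldsymbol\xi$, so we may assume that its entry of $\boldsymbol\xi$ is positive. We claim that for every $i\le K$, the $i$-th selected index lies in $\mathcal G_i$ and its entry of $\boldsymbol\xi$ is within $2\eta^3$ of $\tau_i$. This holds for $i=1$.

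Suppose it holds up to $i$. The selected submatrix of $\mathbf G$ is $\mathbf I-\eta\boldsymbol\Pi$, where $\boldsymbol\Pi$ is the adjacency matrix of the path on $\{1,\dots,i\}$. Write $\deg(l)$ for the degree of $l$ in this path. The Neumann series in the $l_\infty$ norm gives, uniformly in $i$,
$$\gamma_l=1+\eta\deg(l)+O(\eta^2),\qquad 1\le l\le i.\tag{15}$$
Set $\gamma_l=0$ for all other $l$. An unselected $a\in\mathcal G_l$ has correlation $\xi_a+h_l$, where
$$h_l=\eta(\gamma_{l-1}+\gamma_{l+1})-q_l\gamma_l .$$
By (15), $h_l=O(\eta^2)$ for $l<i$. Also $h_l=0$ for $l>i+1$. All these groups have correlations of magnitude at most $1+O(\eta^2)$.

The amplifier index $j$ has correlation $\xi_j+(\nu/K)\phi_j\sum_l\gamma_l$. By (15), its magnitude is at most $1+\eta/2+O(\eta^2)$.

For $i<K$ it remains to compare $\mathcal G_i$ with $\mathcal G_{i+1}$. Substituting (15) gives the following values, up to $O(\eta^3)$.

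| | $h_i$ | $\tau_i+\lvert h_i\rvert$ | $\tau_{i+1}+h_{i+1}$ |
|---|---|---|---|
| $i=1$ | $-\eta+\frac32\eta^2$ | $1+\eta-\frac12\eta^2$ | $1+\eta$ |
| $i=2$ | $-\eta+\frac12\eta^2$ | $1+\eta-\frac12\eta^2$ | $1+\eta+\eta^2$ |
| $3\le i<K$ | $-\eta-\frac12\eta^2$ | $1+\eta+\frac12\eta^2$ | $1+\eta+\eta^2$ |

In each row, the largest correlation in $\mathcal G_{i+1}$ wins by at least $\eta^2/2-O(\eta^3)>\eta^3$. Negative correlations in $\mathcal G_{i+1}$ have magnitude at most $1$. So the next index lies in $\mathcal G_{i+1}$, and its entry of $\boldsymbol\xi$ is within $\eta^3$ of the maximum over that group. This proves the claim.

**The remaining selections.** After $K$ selections, (15) gives $h_l=O(\eta^2)$ for every $l$. This includes $l=K$, because $q_K=\eta+O(\eta^2)$. On the amplifier, the Schur complement is $\mathbf H_A$ and the correlations are $B\boldsymbol\phi+\mathbf e$. Here $e_j=\xi_j$, and
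$$A=\frac{\nu^2}{K^2}\mathbf 1^T(\mathbf I-\eta\boldsymbol\Pi)^{-1}\mathbf 1\le\frac2K\le\frac\kappa{4N},\qquad B=\frac\nu K\sum_l\gamma_l=1+\frac\eta2+O(\eta^2).$$

Suppose that only amplifier indices have been selected since then, and let $\boldsymbol\gamma'$ be their coefficients, extended by zero. Since $\mathbf H_A\succeq s^2\mathbf I$ and $\|B\boldsymbol\phi+\mathbf e\|_\infty\le2$, we have $\|\boldsymbol\gamma'\|_2\le2\sqrt N/s^2$. Hence $\omega=(\nu/K)\boldsymbol\phi^T\boldsymbol\gamma'$ satisfies
$$|\omega|\le\frac{4N}{s^2K}=O(\eta^3).$$
By the normal equations, the first $K$ coefficients have changed by $\omega(\mathbf I-\eta\boldsymbol\Pi)^{-1}\mathbf 1$, whose entries are $O(\eta^3)$. An unselected $a\in\mathcal G_l$ now has correlation $\xi_a-(\mathbf Q\boldsymbol\gamma)_l+\omega$, which still has magnitude at most $1+O(\eta^2)$.

By Lemma 2b), every unselected amplifier index has correlation at least $1+\eta/2-O(\eta^2)$. By induction, the run stays in the amplifier until all its indices are selected. This happens at step $K+N-m_0+1=k$, and Lemma 2b) gives the conclusion. ∎

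### Appendix F: Proof of Theorem 4

**Statement of Theorem 4:-** Under (5), some $\mathbf X\in\mathcal X(s)$ with $\mu_{\mathbf X}\le\mu$ satisfies (6).

*Proof.* Fix $\eta\le\mu/4$ small enough for Lemmas 2 and 3. Then take $C$ large in terms of $s$ and $\eta$.

**Group sizes.** Put
$$\lambda^2=2(1-q_3)\log p,\qquad f_i=\tau_i^2\,\frac{1-q_3}{1-q_i}\in[1/2,1].$$
For $i\ne3$, let $\mathcal G_i$ have $M_i=\lfloor p^{f_i}/(2k)\rfloor$ indices. Choose $M_3$ so that $\mathbf G$ is $p\times p$. Then $p^{f_i}/(4k)\le M_i\le p^{f_i}$ for every $i$.

**The design.** Let $\varepsilon=k_{max}^{-3}$. The matrix $(1-\varepsilon)\mathbf G+\varepsilon\mathbf I$ is the Gram matrix of $p$ unit vectors. By the lemma of Johnson and Lindenstrauss (1984), any $p$ unit vectors can be replaced by unit vectors in dimension $O(\varepsilon_1^{-2}\log p)$ while changing each inner product by at most $\varepsilon_1$. Apply this with $\varepsilon_1=k_{max}^{-5}$. By (5), the new vectors can be taken as the columns of an $n\times p$ matrix $\mathbf X$.

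Write $\tilde{\mathbf G}=\mathbf X^T\mathbf X$. Its principal submatrices of size at most $k_{max}$ have eigenvalues at least $s^2+\varepsilon(1-s^2)-k_{max}\varepsilon_1\ge s^2$. Its entries are within $2\varepsilon$ of those of $\mathbf G$. Thus $\mathbf X\in\mathcal X(s)$ and $\mu_{\mathbf X}\le3\eta+2\varepsilon\le\mu$.

**The noise satisfies (14).** Let $\boldsymbol\xi=\mathbf X^T\mathbf w/(\sigma\lambda)$. The entries of $\lambda\boldsymbol\xi$ are standard Gaussian, and within $\mathcal G_i$ their covariances lie in $[q_i-2\varepsilon,q_i+2\varepsilon]$. We use three standard facts (see Boucheron et al., 2013).

- The expected maximum of a centred Gaussian vector is monotone in the variances of its increments (Sudakov–Fernique).
- The expected maximum $g(M)$ of $M$ independent standard Gaussians satisfies $g(M)/\sqrt{2\log M}\to1$.
- The maximum of jointly Gaussian variables of unit variance deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

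By the first fact, $\lambda\,\mathbb E\max_{a\in\mathcal G_i}\xi_a$ lies between the two numbers $\sqrt{1-q_i\pm2\varepsilon}\;g(M_i)$. We have $\sqrt{2(1-q_i)f_i\log p}=\tau_i\lambda$ and $|\log M_i-f_i\log p|\le(2/C)\log p$. So for large $C$, the second fact gives $|\mathbb E\max_{a\in\mathcal G_i}\xi_a-\tau_i|\le\eta^3/2$. The same holds for $-\boldsymbol\xi$.

Since $\lambda^2\ge\log p$, the third fact and a union bound show that (14) fails with probability at most $4kp^{-\eta^6/8}\le p^{-\eta^6/16}$.

**OMP is near-greedy for $\mathbf G$.** Assume (14), so that $\|\boldsymbol\xi\|_\infty\le2$. Let $|\mathcal J|\le k$, and mark quantities computed from $(\tilde{\mathbf G},\boldsymbol\xi)$ with a tilde. Then $\|\tilde{\boldsymbol\gamma}\|_2\le2\sqrt k/s^2$ and
$$\boldsymbol\gamma-\tilde{\boldsymbol\gamma}=\mathbf G_{\mathcal J\mathcal J}^{-1}(\tilde{\mathbf G}-\mathbf G)_{\mathcal J\mathcal J}\,\tilde{\boldsymbol\gamma}.$$
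Therefore
$$\|\tilde{\mathbf c}(\mathcal J)-\mathbf c(\mathcal J)\|_\infty\le\sqrt k\,\|\boldsymbol\gamma-\tilde{\boldsymbol\gamma}\|_2+2\varepsilon\sqrt k\,\|\tilde{\boldsymbol\gamma}\|_2\le\frac{8k^2\varepsilon}{s^4}\le\frac{\eta^3}2 .$$
So the first $k$ iterations of OMP on $\mathbf w$ form a near-greedy run on $(\mathbf G,\boldsymbol\xi)$. Lemma 3b) and (1) give
$$\Delta_k\ge\sigma^2\lambda^2\big(a_s(N/m_0)^\theta-\eta^3\big)^2\ge c'\sigma^2k^{1-s}\log p,$$
where $c'>0$ depends only on $s$ and $\eta$.

Finally, (13) gives $\|\mathbf r^{k-1}\|_2^2\le\|\mathbf w\|_2^2\le5n\sigma^2$, except with probability $e^{-n}\le1/p$. Dividing $\Delta_k$ by $\|\mathbf r^{k-1}\|_2^2$ proves (6) for a sufficiently small $c$. ∎

### Appendix G: Proof of Theorem 5

**Statement of Theorem 5:-** The thresholds (7) are valid on $\mathcal X(s)$, and their order cannot be reduced at any $k$ satisfying (5).

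*Proof.* a). Assume (4) and $\|\mathbf w\|_2<\min(\epsilon_{omp},\epsilon_s)$. Lemma 1 gives $k_{min}=k_0$. Since $(k-k_0)^{1-s}<k^{1-s}$, (4) gives $RR(k)>\Gamma_s(k)$ for all $k>k_0$.

At $k_0$ we argue as in Theorem 3 of Kallummil and Kalyani (2018). We have $\|\mathbf r^{k_0}\|_2\le\|\mathbf w\|_2$. The vector $(\mathbf I-\mathbf P_{\mathcal S^{k_0-1}})\mathbf X\boldsymbol\beta$ is a combination of the columns in $\mathcal S$ with one coefficient equal to $\beta_{t_{k_0}}$. Hence $\|\mathbf r^{k_0-1}\|_2\ge s\beta_{min}-\|\mathbf w\|_2$. The definition of $\epsilon_s$ then gives $RR(k_0)\le\Gamma_s(k_0)$, so RRT returns $\mathcal S$.

b). Apply Theorem 4 with $\mu=(k_0+1)^{-3/2}$, dimensions $(n-k_0)\times(p-k_0)$ and iteration $k-k_0$. Its hypotheses hold after enlarging $C$. Call the resulting matrix $\mathbf X'$. Let $\mathbf X$ be block diagonal with blocks $\mathbf I_{k_0}$ and $\mathbf X'$, and let $\boldsymbol\beta$ be the indicator of the first $k_0$ coordinates. Then $\mathbf X\in\mathcal X(s)$, and Gershgorin's theorem gives $\delta_{k_0+1}\le k_0\mu<1/\sqrt{k_0+1}$.

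By Lemma 1, $k_{min}=k_0$ with probability tending to one as $\sigma^2\to0$. On this event, the later iterations are those of OMP with design $\mathbf X'$ applied to the last $n-k_0$ coordinates of $\mathbf w$. After decreasing $c$, Theorem 4 gives $RR(k)\le\Gamma(k)$ with probability at least $1-p^{-c}-o(1)$. RRT then returns at least $k>k_0$ indices. ∎
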